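# Recursive Memoization: Sharp Error Rates and Convergence without Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive memoization answers the recursive calls of a probabilistic program with values drawn from a cache of earlier results. Pfeffer (2007) proved a one-step contraction for a single cached expression with a finite expected number of calls, and derived a rate that leaves out sampling noise. This paper analyzes the random cache itself. Under the same hypothesis, with exact priming, we determine the worst-case error on bounded queries within a universal constant factor, for every cache size. We then allow countably many cached expressions and replace finite expectation by almost sure termination. In this setting we give a finite-sample bound for exactly primed caches updated in rounds. We also prove almost sure convergence in the 1-norm under adaptive schedules, including recursive stores, provided that caches read infinitely often are written infinitely often. Finally, for finitely many exactly primed expressions with finite expected numbers of calls, evicting enough old values gives the ordinary Monte Carlo rate.

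---

A sampler for a recursive probabilistic program meets the same subproblems again and again. Recursive memoization (Pfeffer 2007) keeps the values produced for each subproblem, and answers a recursive call by drawing one of them. New values become cheap, but they are built from old ones, so an early accident can be copied indefinitely. The question is how accurate the cache becomes.

Pfeffer's main theorem concerns one cached expression. Suppose an uncached evaluation makes $\theta<\infty$ calls on average, counting the first, and put $\lambda=1/\theta$. If $P$ is the true distribution, $Q$ the cache distribution and $R$ the distribution of the next value, then $\|R-P\|_1\le(1-\lambda)\|Q-P\|_1$. From this he derives an error of $O(M^{-\lambda})$ after $M$ new values. The derivation mixes the distribution $R$ into the cache at each step, whereas the algorithm adds one sample from $R$. His second theorem treats finitely many expressions with finite expected numbers of calls, and gives no rate. Recursive stores and eviction are left without guarantees.

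We prove three theorems about the random cache.

- **Theorem 1** keeps Pfeffer's hypothesis. With $N$ independent exact priming values and $n=N+M$ values in all, the worst-case error on bounded queries has order $N^{-1/2}(N/n)^{\lambda}$ for $\lambda<1/2$. It has order $\sqrt{(1+\log(n/N))/n}$ for $\lambda=1/2$, and $n^{-1/2}$ for $\lambda>1/2$. Inexact priming adds the term Pfeffer computed.
- **Theorem 2** bounds the error for any almost surely terminating program whose caches are exactly primed and updated in rounds. For finitely many expressions with finite expected numbers of calls, it shows that eviction achieves $O(n^{-1/2})$.
- **Theorem 3** gives almost sure convergence for almost surely terminating programs, from arbitrary initial caches and under fair adaptive schedules. It covers recursive stores and, separately, eviction.

A cache is an urn with multiple draws. Lasmar, Mailler, and Selmi (2018) treat such urns by stochastic approximation, with finitely many colors and a fixed number of draws. Mailler and Steiner (2025) prove convergence in probability for a fixed number of draws under a contraction condition. We share their idea of comparing the ancestry of a ball with a tree. Del Moral and Miclo (2004) obtain rates for self-interacting chains under contraction-type regularity conditions. Mach, Sturm, and Swart (2020) represent the noiseless mean-field equation by trees with exponential lifetimes, and use finite trees to prove that its solutions converge.

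These works also cover processes that come from no terminating program, so we do not subsume them. Our difficulty is that a program chooses its number of draws from the values it sees. That number may have infinite variance, and it is controlled only when the answers have the correct distribution.

## Programs and Caches

We use an abstraction of Pfeffer's language IBAL. A *key* is a cached (expression, environment) pair. There are countably many keys and values. The *body* of a key takes a random seed, makes calls to keys one at a time, and returns a value. Each action may depend on the seed and on all answers received so far. A rejection is treated as a value.

An uncached evaluation answers each call by running its body with a fresh seed. This produces an ordered *call tree*. Let $P_i(x)$ be the probability that the tree of key $i$ is finite and returns $x$. **Throughout, we assume almost sure termination:** every $P_i$ has total mass one.

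Since seeds are fresh, we have the following property.

**(F)** Given that a call is made, and given everything before it, its subtree is an ordinary call tree for its key.

The tree need not be a Galton–Watson tree, because one subtree can determine how many siblings follow it. Still, with one key, if the root has $m$ children on average, (F) shows that depth $d$ has $m^d$ nodes on average. So $m=1-\lambda$ when $\theta<\infty$.

The *standard sampler* starts with $N\ge1$ *primers* for each key, numbered $1,\dots,N$. All primers are independent, and they may be deterministic. Priming is *exact* if each primer of each key $j$ has law $P_j$.

In round $k>N$, every key receives its $k$-th entry. This entry comes from running the body and answering each call with a uniform draw from those entries of the called key whose indices lie in $W_{k-1}$, where
$$W_k=\{k-w_k+1,\dots,k\}\qquad(k\ge N).$$
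The cache sizes $w_k$ are deterministic, with $w_k=N$ for $k\le N$ and $w_{k+1}-w_k\in\{0,1\}$. There is *no eviction* if $w_k=k$ for $k\ge N$. A body that draws the same entry twice may use it again, or may evaluate the call afresh. We assume that every body returns.

Fix a key with true distribution $P$, and let $Q_n$ be the empirical distribution of its entries in $W_n$. Its *error* is
$$\mathrm{err}_n=\sup_{0\le f\le1}E\,|Q_nf-Pf|,$$
where $Pf=\sum_xP(x)f(x)$. This bounds the bias $\frac12\|EQ_n-P\|_1$. If there are $D$ possible values, then $E\|Q_n-P\|_1\le D\,\mathrm{err}_n$. With infinitely many values, no universal rate for $\|Q_n-P\|_1$ is possible, since $Q_n$ has at most $n$ atoms.

## The Basic Idea

We begin with a program that does nothing but copy.

```
let c() = dist [ λ/2 : -1,  λ/2 : 1,  1-λ : reuse c() ]
```

Here $\theta=1/\lambda$. The sum of the cache is the elephant random walk (Schütz & Trimper 2004), whose three regimes are well known (Baur & Bertoin 2016). We need a lower bound that is uniform in the parameters. Define
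$$a_k=\prod_{l=k+1}^n\Bigl(1-\frac\lambda l\Bigr),\qquad \sigma^2=\frac{a_N^2}{N}+\sum_{k=N+1}^n\frac{a_k^2}{k^2}.$$
Since $(1-1/l)^\lambda\le1-\lambda/l\le(1+1/l)^{-\lambda}$, we have $(k/n)^\lambda\le a_k\le2(k/n)^\lambda$. So for fixed $\lambda$, the quantity $\sigma$ has the order stated in the introduction. Using also $a_k\ge k/n$, we get
$$\sigma\ge\max\{n^{-1/2},\;N^{-1/2}(N/n)^\lambda\}.\tag{1}$$

**Proposition 1:** *For the copying program, with exact priming and no eviction, $\mathrm{err}_n\ge\sigma/23$.*

**Proof:** Let $X_k$ be entry $k$, and let $D_k$ be the mean of the first $k$ entries. For $k>N$, the variables $\Delta_k=X_k-mD_{k-1}$ are martingale differences, and $D_k=(1-\lambda/k)D_{k-1}+\Delta_k/k$. Hence
$$D_n=\frac{a_N}{N}\sum_{l\le N}X_l+\sum_{k=N+1}^n\frac{a_k}{k}\Delta_k.\tag{2}$$
We have $E\Delta_k^2=1-m^2ED_{k-1}^2$ and $m\le1-\lambda/k$, so
$$ED_k^2\ge(1-k^{-2})(1-\lambda/k)^2\,ED_{k-1}^2+k^{-2}.$$
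As $ED_N^2=1/N$ and $\prod_{k\ge2}(1-k^{-2})=1/2$, it follows that $ED_n^2\ge\sigma^2/2$.

The Azuma–Hoeffding inequality applied to (2) gives $\Pr(|D_n|>s)\le2e^{-s^2/(2\sigma^2)}$, so $ED_n^4\le16\sigma^4$. By Hölder's inequality,
$$E|D_n|\ge(ED_n^2)^{3/2}(ED_n^4)^{-1/2}\ge\frac{\sigma}{8\sqrt2}.$$
Finally, $Q_n(1)-P(1)=D_n/2$. ∎

We will show that no one-key program with the same $\theta$ is worse by more than a constant factor. The reason is that a cached value behaves like an exact sample until its history uses some entry twice.

### Auditing the cache

In this subsection, assume that priming is exact or that there is no eviction. Let $\bar\mu_j$ be the average of the laws of the primers of key $j$. Independently mark a primer of value $x$ as *tainted* with probability $(1-P_j(x)/\bar\mu_j(x))^+$. A uniformly chosen primer is then tainted with probability $\frac12\|\bar\mu_j-P_j\|_1$. Exact primers are never tainted.

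The *record* of a primer is its value and its mark. The record of any other entry is its seed and an infinite sequence of independent uniform indices for its draws. Records are independent.

An *audit* of an entry reads its record. Unless the entry is a primer, the audit replays the body and recursively audits each entry drawn. The whole audit *aborts* if it reaches an entry for the second time or reads a tainted primer. We may also impose a stopping rule that aborts it on the basis of the indices read so far. An audit that finishes without aborting returns the actual value of the entry.

Consider the audit of a uniform entry in $W_n$. It can be coupled to agree, until it aborts, with a *free audit*. The free audit never aborts, and it uses an independent copy of the record at every visit. It replaces a tainted value of key $j$ with a sample from the normalized measure $(P_j-\bar\mu_j)^+$. We reveal its indices as they are used, so each is uniform in its window given the past.

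Given the past, and given that a visit lands on a primer of key $j$, that visit returns a sample from $P_j$. By (F), the free audit therefore returns a sample from $P$. Apart from the identities of the primers, it is the depth-first traversal of the following *labeled tree*.

> Take a call tree. Give its root a uniform label in $W_n$. Give each child of a node labeled $l>N$ an independent uniform label in $W_{l-1}$. A node with label at most $N$ is a *primer leaf*, and its descendants are deleted.

In particular, audits end almost surely.

**Lemma 1:** *Let $\beta$ be the probability that the audit of a uniform entry in $W_n$ aborts, and let $\gamma_e$ be the probability that it reads record $e$. Then $\mathrm{err}_n\le\beta+\|\gamma\|_2/\sqrt2$.*

The variance estimate below is a revealment argument of the kind used by Benjamini, Schramm, and Wilson (2005).

**Proof:** Fix $f$. For $a\in W_n$, let $F_a$ be $1/2$ if the audit of entry $a$ aborts, and $f$ of its value otherwise. Let $\bar F$ be the average of the $F_a$. Then $E|Q_nf-\bar F|\le\beta/2$. The coupling with the free audit gives $|E\bar F-Pf|\le\beta/2$.

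Let $V_a$ be the set of records read by audit $a$. Replace these records with independent copies, and run audit $b$ on the result to obtain $F_b'$ and $V_b'$. The new collection of records has the original law, and is independent of everything audit $a$ read. Also $F_b'=F_b$ unless $V_b'$ meets $V_a$. Therefore
$$\mathrm{Cov}(F_a,F_b)=E\bigl[(F_a-\tfrac12)(F_b-F_b')\bigr]\le\tfrac12\sum_e\Pr(e\in V_a)\Pr(e\in V_b).$$
Averaging over $a$ and $b$ gives $\mathrm{Var}\,\bar F\le\|\gamma\|_2^2/2$. The triangle inequality completes the proof. ∎

## Recursive Memoization with One Key

**Theorem 1:** *Suppose there is one key, $\theta=1/\lambda$ is finite, and there is no eviction. Let $\delta=\frac12\|\bar\mu-P\|_1$. For all $n\ge N\ge1$, the standard sampler satisfies*
$$\mathrm{err}_n\le\delta a_N+7\sigma.$$
*For the copying program, $\mathrm{err}_n\ge\delta a_N$ always, and $\mathrm{err}_n\ge\sigma/23$ under exact priming. Thus, under exact priming, the worst-case error over programs with a given $\theta$ lies between $\sigma/23$ and $7\sigma$.*

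For a fixed initial cache, $\delta a_N$ is Pfeffer's bound, expressed in total variation. The theorem shows that his rate $O(M^{-\lambda})$ holds for $\mathrm{err}_n$, over all programs, exactly when $\lambda<1/2$.

The main step is to bound the probability of a repeated label. Counting all pairs of nodes would require a second moment, which we do not have.

**Lemma 2:** *Under the hypotheses of Theorem 1, with probability at least $1-5\sigma$, the labels above $N$ are distinct and there are fewer than $\sqrt N$ primer leaves.*

**Proof:** *Continuous labels.* Given the call tree, give its nodes independent exponential lifetimes of mean one. The root is born at time 0, and children are born when their parent dies. Let $t_v$ be the death time of $v$, and call $x_v=ne^{-t_v}$ its position. Each position is uniform between zero and the parent's position, and the root's is uniform on $(0,n)$. Label $v$ by $\lceil x_v\rceil$, and delete the descendants of nodes with label at most $N$.

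Suppose a parent has label $l>N$, so that its position is some $x>l-1$. Its child gets any given label below $l$ with probability $1/x\le1/(l-1)$. So each outcome with distinct labels above $N$ is at most as likely here as in the labeled tree. It suffices to prove the lemma for continuous labels.

Let $Z(t)$ be the number of nodes alive at time $t$ before any deletion, taken right-continuous. Put
$$t_*=\log(n/N),\qquad b(t)=\sqrt n\,e^{-t/2}.$$
Almost surely there are $Z(t_*)$ primer leaves, and $b(t_*)=\sqrt N$. The ratio $e^{-\lambda t}/b(t)$ is monotone, so checking the endpoints with (1) gives
$$e^{-\lambda t}\le\sigma b(t)\qquad(0\le t\le t_*).\tag{3}$$

*A monotone size-biased process.* Let $K_v$ be the number of children of $v$. We construct a nondecreasing process $Y_t\ge1$ and a variable $K\ge0$ of mean $m$ such that, for every $t$ and every $g\ge0$,
$$E\sum_{v\text{ alive at }t}g(Z(t),K_v)=e^{-\lambda t}\,Eg(Y_t,K).\tag{4}$$
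The construction grows a size-biased tree upward from a marked node, in the manner of Aldous (1991) and Lyons, Pemantle, and Peres (1995). It needs only (F).

If $m=0$, take $Y_t=1$ and $K=0$. Otherwise, define a probability law $\nu_d$ on finite ordered trees with a marked node at depth $d$. It gives each marked tree $m^{-d}$ times the probability of its underlying tree. By (F), the expected number of children of the root whose subtree equals a given tree is $m$ times that tree's probability. So keeping only the subtree of the root's child that contains the mark maps $\nu_{d+1}$ to $\nu_d$.

Kolmogorov's extension theorem now gives a marked node $u_0$ with ancestors $u_1,u_2,\dots$, such that the subtree at $u_d$ has law $\nu_d$. Let $K$ be the number of children of $u_0$. Its mean is $m$.

Take an independent Poisson process $r_1<r_2<\cdots$ of rate $m$. Let $u_j$ die at time $-r_j$, let $u_0$ be alive at time 0, and give all other nodes independent exponential lifetimes. Let $Y_t$ count the nodes alive at time 0 in the subtree at $u_d$, where $d$ is the number of $r_j\le t$. These subtrees are nested, so $Y_t$ is nondecreasing.

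To verify (4), consider a node at depth $d$. The event that its ancestors die at $s_1<\dots<s_d\le t$ and that it is alive at $t$ has density $e^{-t}$. Summing over nodes at depth $d$ replaces the law of the tree by $m^d\nu_d$. The resulting factor $m^de^{-t}$ is $e^{-\lambda t}$ times the density $m^de^{-mt}$ of the Poisson process on $[0,t]$. Setting $r_j=t-s_{d+1-j}$ proves (4).

Each living node dies at rate one, so (4) also gives
$$E\sum_{v:\,t_v\le t_*}g(t_v,Z(t_v-),K_v)=\int_0^{t_*}e^{-\lambda t}\,Eg(t,Y_t,K)\,dt.\tag{5}$$

*The population stays below $b$.* Suppose $Z(t)\ge b(t)$ for some $t\le t_*$. At the first such time, either $Z(t)=b(t)$, or a node $v$ dies with $0\le b(t)-Z(t-)<K_v$.

Equality can occur only at the finitely many times when $b(t)$ is an integer. At each of them, (3) and (4) give
$$\Pr(Z(t)=b(t))=\frac{e^{-\lambda t}}{b(t)}\Pr(Y_t=b(t))\le\sigma\Pr(Y_t=b(t)).$$
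The events on the right are disjoint, because $Y_t-b(t)$ is strictly increasing. So this case has probability at most $\sigma$.

By (3) and (5), the second case has probability at most
$$\sigma E\int_0^{t_*}b(t)\,\mathbf 1\{0\le b(t)-Y_t<K\}\,dt.$$
If $t<t'$ both satisfy the condition in the indicator, then $b(t)-b(t')<K$, since $Y$ is nondecreasing. As $b\,dt=-2\,db$, the integral is at most $2K$. This case therefore has probability at most $2m\sigma\le2\sigma$.

*A small population rarely repeats a label.* Suppose $Z<b$ on $[0,t_*]$, but two nodes share a label above $N$. Then for some death at $t_v<t_*$, one of the $Z(t_v)<b(t_v)$ living nodes has position in $(x_v-1,x_v)$. Given the tree and the past, each of their positions is uniform on $(0,x_v)$, and $x_v=b(t_v)^2$. So the conditional probability is at most $Z(t_v)/b(t_v)^2$.

Put $U_t=(Y_t-1+K)/b(t)$. Summing over deaths with (5) and (3) bounds the probability of this case by
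$$\sigma E\int_0^{t_*}U_t\,\mathbf 1\{U_t<1\}\,dt.$$
The process $e^{-t/2}U_t$ is nondecreasing. If $t'$ is the supremum of the times in $[0,t_*]$ with $U_t<1$, then $U_t\le e^{-(t'-t)/2}$ for $t<t'$. The integral is thus at most 2.

The three cases together have probability at most $5\sigma$. ∎

**Proof of Theorem 1:** For $N\le k\le n$, let $z_k$ be the expected number of nodes with label at most $k$ whose parent, if there is one, has label above $k$. Such a node has label $k$ with probability $1/k$. For $k>N$, a node labeled $k$ has $m$ children on average, by (F). So $z_n=1$ and
$$z_{k-1}=z_k(1-1/k+m/k),$$
which gives $z_k=a_k$.

Use audits with no stopping rule. We obtain $\gamma_k\le a_k/k$ for $k>N$, and $\gamma_l\le a_N/N$ for $l\le N$. Hence $\|\gamma\|_2\le\sigma$.

On the event of Lemma 2, the audit can abort only at a primer visit preceded by fewer than $\sqrt N$ primer visits. In the free audit, such a visit repeats an index with conditional probability at most $N^{-1/2}$, and is tainted with conditional probability $\delta$. There are $a_N$ primer visits on average. Therefore
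$$\beta\le5\sigma+a_N(N^{-1/2}+\delta)\le6\sigma+\delta a_N,$$
and Lemma 1 gives the upper bound.

For the copying program, (2) gives $|ED_n|/2=\delta a_N$ under any priming. The other lower bound is Proposition 1. ∎

## General Programs

We now allow any number of keys, eviction, and infinite expected tree size. Give a node with label $l$ the *weight* $w_l^{-1/2}$, and let $S$ be the total weight of the labeled tree.

**Theorem 2:** *For every almost surely terminating program with countably many keys, the standard sampler with exact priming satisfies*
$$\mathrm{err}_n\le5\,E\min(1,S).$$

**Proof:** Write $\alpha=E\min(1,S)$. Call a visit of the free audit *live* if the earlier visits have total weight at most 1. Use the stopping rule that aborts before the first visit that is not live. It applies with probability at most $\Pr(S>1)\le\alpha$. No weight exceeds 1, so the live visits have total weight at most $\min(2,S)$, whose mean is at most $2\alpha$.

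Suppose a live visit draws from $W_k$. Every index in $W_k$ has weight at least $w_k^{-1/2}$. So at most $\sqrt{w_k}$ earlier visits have indices in $W_k$, and this visit is a repeat with conditional probability at most $w_k^{-1/2}$. That is at most the weight the visit receives. Summing over live visits gives $\beta\le\alpha+2\alpha$.

The conditional distribution of the entry visited has 2-norm $w_k^{-1/2}$, which is again at most the weight received. The vector $\gamma$ is bounded coordinatewise by the expected sum of these distributions over live visits. Hence $\|\gamma\|_2\le2\alpha$, and Lemma 1 gives $\mathrm{err}_n\le(3+\sqrt2)\alpha$. ∎

If $w_k\to\infty$, the labels on any fixed finite tree tend to infinity in probability. So the bound tends to zero for every almost surely terminating program.

For explicit rates, suppose that for some $B$ and some $\lambda\in(0,1]$,
$$E[\text{number of nodes at depth }d\text{ of the call tree}]\le B(1-\lambda)^d\quad\text{for all }d.\tag{6}$$
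With one key, this holds with $B=1$ and $\lambda=1/\theta$. With finitely many keys and finite expected tree sizes, let $A_{ij}$ be the expected number of direct calls from $i$ to $j$. By (F), $\sum_dA^d$ is finite, so $A$ has spectral radius $\rho<1$. Then (6) holds for every positive $\lambda<1-\rho$.

**Corollary 1:** *Assume (6) and exact priming.*

*(a) Without eviction,*
$$\mathrm{err}_n\le5B\Bigl(\frac{a_N}{\sqrt N}+\sum_{k=N+1}^n\frac{a_k}{k^{3/2}}\Bigr).$$
*For fixed $\lambda\ne1/2$, this is $O(B\sigma)$.*

*(b) If $0<\eta<\lambda$ and $w_k=\max(N,\lfloor\eta k\rfloor)$, then*
$$\mathrm{err}_n\le\frac{8B}{(\lambda-\eta)\sqrt{\eta n}}.$$

**Proof:** (a) The expected weight of a node of the call tree, counted as zero if it is deleted, depends only on its depth. So $ES$ is at most $B$ times its value for the copying program. The counts in the proof of Theorem 1 show that this value is the expression in parentheses.

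(b) Put $\tilde w_k=\max(N,\eta k)$, so that $\tilde w_k/2\le w_k\le\tilde w_k$. If $l\in W_k$, then
$$\tilde w_{l-1}\ge\tilde w_k-\eta w_k\ge(1-\eta)\tilde w_k.$$
By induction, a label $l$ at depth $d$ has $w_l\ge\frac12(1-\eta)^{d+1}\eta n$. Therefore
$$ES\le B\sqrt{\frac2{\eta n}}\sum_{d\ge0}\frac{(1-\lambda)^d}{(1-\eta)^{(d+1)/2}}\le\frac{\sqrt2\,B}{(\lambda-\eta)\sqrt{\eta n}},$$
where we used $\sqrt{1-\eta}\ge1-\eta$. Now apply Theorem 2. ∎

Part (a) supplies a rate in the setting of Pfeffer's second theorem. Part (b) shows that forgetting old values raises the exponent to $1/2$, however small $\lambda$ is. For the elephant random walk, it is known that favoring recent steps moves the threshold for slow convergence (Laulin 2022; Hu & Xue 2026). Part (b) gives a finite-sample guarantee for every program satisfying (6).

## Variations

Pfeffer also considers random choices between storing and reusing, stores nested inside other stores, and flags that prevent repeated reuse. We treat these together.

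An *adaptive sampler* starts with arbitrary finite caches and issues a sequence of top-level calls. At every call, at any depth, it uses the past and its own randomness to choose one of three actions:

- evaluate the body with a fresh seed;
- do the same and *store* the result when the body returns;
- draw a uniform entry from the cache of the called key, if that cache is nonempty.

It may discard a drawn entry, and evaluate or store instead, if that entry has already been drawn since the innermost unfinished store began. This is Pfeffer's flag rule, except that a store does not inherit flags set before it began. When no store is unfinished, any draw may be discarded.

A key is *active* if it receives infinitely many entries. A run is *fair* if every key drawn from infinitely often is active. This makes precise what Pfeffer calls driving forward.

**Theorem 3:** *Consider an adaptive sampler for an almost surely terminating program with countably many keys. Suppose that either*

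*(a) nothing is evicted, or*

*(b) stores of the same key are never nested, and a cache that has received $k$ entries keeps the last $w_k$, where $w_k$ is deterministic and $w_k/\log k\to\infty$.*

*Then, almost surely on the event that the run is fair, the cache distribution $Q_i$ of every active key satisfies $\|Q_i-P_i\|_1\to0$.*

The proof replaces contraction with monotonicity, as Tsitsiklis (1994) did for finite-dimensional asynchronous stochastic approximation. We bound each probability from below using only short evaluations. Termination makes these lower bounds add up to one.

**Proof:** Condition on the initial caches. A *transcript* is a finite sequence $s=(j_1,y_1,\dots,j_r,y_r;x)$. Let $p_i(s)$ be the probability that the body of $i$, when answered with $y_1,\dots,y_r$, calls $j_1,\dots,j_r$ and then returns $x$. Define the monotone map
$$\Phi(q)_i(x)=\sum_{s\text{ ending in }x}p_i(s)\prod_aq_{j_a}(y_a).$$
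Put $P^0=0$ and $P^{d+1}=\Phi(P^d)$. Then $P_i^d(x)$ is the probability of returning $x$ from a finite tree with at most $d$ levels, so $P^d\uparrow P$.

We prove by induction on $d$ that, almost surely on fair runs,
$$\liminf Q_i(x)\ge P_i^d(x)\quad\text{for all active }i\text{ and all }x.\tag{7}$$
This suffices, because $\|Q_i-P_i\|_1=2\sum_x(P_i(x)-Q_i(x))^+$ then tends to zero by dominated convergence. The case $d=0$ is trivial. Assume (7) for $d$, and fix $i$ and $x$.

*Truncation.* Fix $\epsilon\in(0,1)$ and a finite set $\mathcal A$ of transcripts, each with at most $r$ calls. Let $\Phi_{\mathcal A}$ be $\Phi$ with its sum restricted to $\mathcal A$. Define
$$q^0=0,\quad q^{h+1}=\Phi_{\mathcal A}((1-\epsilon)q^h),\qquad L_0=1,\quad L_{h+1}=1+rL_h.$$
Write $q=q_i^{d+1}(x)$ and $L=L_{d+1}$. We have $q^h\le P^h$. By monotone convergence, $q\to P_i^{d+1}(x)$ as $\mathcal A$ exhausts the transcripts and $\epsilon\downarrow0$.

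Call $(j,y)$ *relevant* if it occurs as a call and its answer in $\mathcal A$, and $P_j^d(y)>0$. A draw from a cache of key $j$ and size $c$ is *poor* if, for some relevant $(j,y)$, fewer than $(1-\epsilon)P_j^d(y)c+L$ entries have value $y$. There are finitely many relevant pairs, and the caches of active keys grow without bound. By (7), a fair run almost surely has only finitely many poor draws.

*One store.* Number the calls in the order they are made. Let the $k$-th store of key $i$ begin at call $t_k$, and call $t_k,\dots,t_k+L-1$ its *block*. Let $I_k=1$ if the store returns $x$ using only calls in its block, or if a poor draw occurs in the block, or if there is no $k$-th store. Otherwise let $I_k=0$. We claim that $I_k=1$ has conditional probability at least $q$, given the history before the seed of this store is drawn.

To see this, modify the run from that point. From the first poor draw onward, answer every call directly with an independent exact sample. It is enough to show that the modified store returns $x$ within its block with probability at least $q$.

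We use two statements about the modified run, for $h=0,\dots,d$. Each is conditional on the past, and applies whenever the stated number of calls still fits in the block.

1. For each relevant $(j,y)$, a call to $j$ inside the store is answered with $y$, using at most $L_h$ calls including itself, with probability at least $(1-\epsilon)q_j^h(y)$.
2. For every $(j,y)$, an evaluation of $j$ that is this store or lies inside it returns $y$, using at most $L_{h+1}$ calls, with probability at least $q_j^{h+1}(y)$.

Statement 1 is trivial for $h=0$. It implies statement 2 for the same $h$: multiply the conditional bounds along each transcript in $\mathcal A$, and add over these disjoint events. Transcripts containing an irrelevant pair contribute zero to $q^{h+1}$.

For $1\le h\le d$, statement 1 follows by considering how the call is answered. An evaluation is covered by statement 2 for $h-1$. An exact sample gives probability $P_j(y)$. At a draw that is not poor, at most $L$ entries can be discarded, so $y$ is drawn and kept with probability at least $(1-\epsilon)P_j^d(y)$. Each of these bounds is at least $(1-\epsilon)q_j^h(y)$. Statement 2 for $h=d$ proves the claim.

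*Many stores.* Since $t_{k+L}\ge t_k+L$, the variable $I_k$ is determined before the seed of store $k+L$ is drawn. Split a deterministic interval $J$ into residue classes modulo $L$, and apply the Azuma–Hoeffding inequality to each. This gives
$$\Pr\Bigl(\sum_{k\in J}I_k<(q-\epsilon)|J|\Bigr)\le L\exp\bigl(-2\epsilon^2\lfloor|J|/L\rfloor\bigr).\tag{8}$$
On a fair run with $i$ active, all but finitely many $k$ with $I_k=1$ are stores that return $x$ within their blocks.

In case (a), when $k$ stores have begun, the cache has at most $k+O(1)$ entries. At least $\sum_{a\le k-L}I_a-O(1)$ of them have value $x$.

In case (b), stores finish in the order they begin. After $k$ entries, the cache consists of a bounded number of initial entries and a deterministic interval of $w_k-O(1)$ stores.

In both cases (8) is summable over the intervals concerned. The Borel–Cantelli lemma gives $\liminf Q_i(x)\ge q-\epsilon$. Letting $\mathcal A$ grow and $\epsilon$ decrease along a sequence proves (7) for $d+1$. ∎

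The top-level program can be treated as one more key that is always stored. If the run is fair and completes infinitely many samples, the estimated probability of the observations therefore converges to the truth. So do the posterior estimates, when that probability is positive.

The growth condition in (b) cannot be relaxed to $w_k$ of order $\log k$, even for a fair coin. For small enough $\epsilon$, such a window deviates by $\epsilon$ with probability at least $k^{-1/2}$ for large $k$. Disjoint windows are independent, so deviations recur forever. This is the phenomenon described by Erdős and Rényi (1970).

## A Critical Grammar

The following program computes the height of a derivation in a grammar whose only nonterminal splits in two with probability $1/2$.

```
let h() = dist [ 1/2 : 0,  1/2 : 1 + max(reuse h(), reuse h()) ]
```

It terminates almost surely, but $\theta=\infty$, so Pfeffer's theorems do not apply. The height $H$ and size $T$ of its call tree satisfy the classical estimates $\Pr(H\ge h)\sim2/h$ and $\Pr(T>t)=O(t^{-1/2})$ (Harris 1963).

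**Proposition 2:** *Run the standard sampler on this program with a fixed number of exact primers, keeping repeated draws. Without eviction, $\mathrm{err}_n=\Theta(1/\log n)$. With $w_k=\max(N,\lfloor k^{4/5}\rfloor)$, we have $\mathrm{err}_n=O(n^{-1/5})$.*

**Proof:** First suppose there is no eviction. A uniform $l\in\{1,\dots,k\}$ has $El^{-1/2}\le2/\sqrt k\le3/\sqrt{k+1}$. So a node at depth $d$ has expected weight at most $3^{d+1}/\sqrt n$. Given the call tree, $S$ has mean at most $6^{H+1}/\sqrt n$. Splitting at $H=(\log n)/8$ in Theorem 2 gives the upper bound.

For the lower bound, condition on all primers being zero, an event of probability $2^{-N}$. An entry of value at least $h$ then heads a chain of $h$ non-primer entries, each drawn by the one before. Entry $l$ draws a given earlier entry with probability at most $1/(l-1)$, independently for different $l$. The expected fraction of entries with value at least $h$ is therefore at most
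$$\frac1n\sum_{n\ge l_1>\dots>l_h>N}\ \prod_{a<h}\frac1{l_a-1}\le\frac{(1+\log n)^h}{h!}.$$
For $h=\lceil e^2(1+\log n)\rceil$, this is at most $1/n$. Hence $\mathrm{err}_n\ge2^{-N}(\Pr(H\ge h)-1/n)=\Omega(1/\log n)$.

Now use eviction, and let $n$ be large. Except with probability $O(n^{-1/5})$, we have $H+1\le n^{1/5}/2$. Every label is then at least $n/2$, so $S=O(Tn^{-2/5})$. Since $E\min(1,Tn^{-2/5})=O(n^{-1/5})$, Theorem 2 completes the proof. ∎

## Conclusion

For one key with finite $\theta$ and exact priming, simple copying is the worst case for recursive memoization, up to a universal constant. Convergence itself requires much less than finite $\theta$. Without eviction, almost sure termination and fairness suffice, even with countably many keys and recursive stores. Eviction can also make the cache more accurate, giving $O(n^{-1/2})$ for the exactly primed standard sampler under condition (6).

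Several questions remain. For many keys at $\lambda=1/2$, Corollary 1(a) exceeds the one-key bound by a factor of order $\sqrt{\log n}$. We have no rates for recursive stores. Finally, our upper bounds use only the shape of the call tree. Deciding when memoization beats plain sampling at equal cost will require taking account of how strongly a body's value depends on its answers.
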